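# LOCAL MINIMIZATION OF CONIC MPECs BY STRICTLY FEASIBLE RELAXATIONS: THE SHARP EXPONENT 8/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much local optimality an efficient method can guarantee for mathematical programs with equilibrium constraints (MPECs) over symmetric cones. Suppose that the data have Lipschitz derivatives, a feasible starting point is given, and its level set is bounded and satisfies MPEC-LICQ. After polynomially many strictly feasible convex subproblems, our method returns a feasible point that no feasible point within distance $r$ improves by more than $Cr^{8/5}$. This holds for all $r$ above a prescribed tolerance, and $C$ is polynomial in the rank of the cone and in bounds on the data. No strict complementarity or second-order condition is used. The main tool is a theorem that writes every nearly complementary pair, after a small shift, as an average of complementary pairs with small variance.

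The exponent is sharp among methods that return a point no worse than the starting point. For the semidefinite cone, every exponent above $8/5$ is NP-hard to attain, even with a convex quadratic objective and no other constraints. For general convex cones accessed through projections, every exponent above $1$ requires exponentially many projections.

**Key words.** mathematical programs with equilibrium constraints, symmetric cones, semidefinite complementarity, relaxation, rounding, complexity

**AMS subject classifications.** 90C22, 90C30, 90C33, 90C60

## 1. Introduction

An optimization problem that involves the solution of a lower-level conic program contains complementarity conditions over a cone. We study such problems in the form

$$
\boxed{\begin{array}{lll}\text{(MPEC)}\qquad & \underset{x=(x_1,x_2)}{\text{minimize}} & f(x)\\ & \text{subject to} & c(x)=0,\quad x\in\Omega,\end{array}}
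$$

where $c$ has $m\ge0$ components, $K$ is a closed convex cone with dual $K^*$, and

$$
\Omega=\{(x_1,x_2)\in K\times K^* \mid \langle x_1,x_2\rangle=0\}.
$$

Except in section 6.2, $K=K^*$ is a symmetric cone of rank $n$. This covers all products of orthants, second-order cones and semidefinite cones.

For the orthant, DeMiguel, Friedlander, Nogales and Scholtes [4] showed that a regular solution can be computed from relaxations that keep a nonempty interior. They relax the product $x_1\circ x_2$ and also shift the bounds on $x_1$ and $x_2$. Their analysis starts near the solution. We are interested in what tractable relaxations guarantee from an arbitrary feasible start, and in whether any other efficient technique can guarantee more.

Stationarity is too weak a measure for this purpose. Let $K=\mathbb R_+$ and $f(x)=(x_1-t)^2-x_2$. For every $t>0$, the point $(t,0)$ is a strict local minimizer satisfying all the usual regularity conditions. Yet the objective falls at unit rate beyond a corner that is only $t$ away. We therefore look for a feasible $x$ such that

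$$
f(x)\le f(x')+C\max(\|x'-x\|,\bar r)^{\theta}\qquad\text{for every feasible }x'. \tag{1.1}
$$

Here $\bar r\ge0$ is a tolerance. The constant $C$ must be polynomial in the dimension and in bounds on the data, whatever the distance from $x$ to the corners of $\Omega$.

The exponent $\theta=1$ follows from Lipschitz continuity alone. Any $\theta>1$ rules out descent at rate $\epsilon$ over distances of order $\epsilon^{1/(\theta-1)}$. The table gives the exponents attainable by methods that return a point no worse than the starting point.

| Cone | Attainable exponent | Larger exponents |
|---|---|---|
| orthant, $m=0$ | $2$ (projected gradients, known) | not considered here |
| symmetric, under MPEC-LICQ | $8/5$ (Theorem 5.2) | NP-hard for the semidefinite cone (Theorem 6.1) |
| general, given by projections | $1$ (trivial) | exponentially many projections (Theorem 6.2) |

### 1.1. Other work on MPECs

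For the orthant, stationarity concepts are developed in [18]. Relaxation and penalty methods are analyzed in [1, 4, 12, 19]. Convergence to B-stationary points is proved by Kirches et al. [10] for bound constraints, and by Nurkanović and Leyffer [14] and Birgin and Martínez [3] for general constraints. Wang et al. [20] give complexity bounds for approximate C-stationarity.

For the semidefinite cone, optimality conditions are derived by Ding, Sun and Ye [6], and augmented Lagrangian methods are studied in [9, 17]. Hou, Peng and Ding [9] show that feasible accumulation points of their method are M-stationary under an asymptotic regularity condition. Results of this type do not give an estimate such as (1.1).

When $m=0$, fixed points of the projected gradient method satisfy (1.1) with $\theta=2$; see [16] for the stationarity properties of that method. In the semidefinite case, however, projection onto $\Omega$ is NP-hard, by a reduction from maximum cut; see Ding [5] and the reference given there. Since $\Omega$ is a cone, that result concerns errors of order $r^2$ at scale $r$. It does not exclude $\theta=2$ with a larger constant. Our reduction also starts from maximum cut, but uses several scales to exclude every $\theta>8/5$.

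The algorithm borrows three devices. Resetting the trust-region radius at each iteration comes from [10]. Newton restoration after a change of face is used in [3]. Trial points obtained by deleting small eigenvalues appear in Olikier, Gallivan and Absil [15].

Section 2 states the optimality conditions and assumptions. Section 3 introduces the relaxation and proves the rounding theorem. The algorithm is given in section 4 and analyzed in section 5. Section 6 contains the lower bounds.

### 1.2. Definitions

A symmetric cone $K$ is the cone of squares of a Euclidean Jordan algebra $V$, with product $\circ$, unit $e$ and inner product $\langle a,b\rangle=\operatorname{tr}(a\circ b)$. For symmetric matrices, $a\circ b=(ab+ba)/2$, the norm is the Frobenius norm, and idempotents are orthogonal projectors. We write $L_ab=a\circ b$ and use the following facts from [7, Chapters III and IV].

**(J1)** Every $a\in V$ has a spectral decomposition $a=\sum_{i=1}^n\lambda_iw_i$, where the frame $\{w_i\}$ consists of orthonormal primitive idempotents summing to $e$. We have $a\in K$ if and only if all $\lambda_i\ge0$, and we write $a^+=\sum\max(\lambda_i,0)w_i$. The operators $L_a$ belonging to one frame are diagonal in a common orthonormal basis, with eigenvalues of the form $(\lambda_i+\lambda_j)/2$. Hence $\|a\circ b\|\le\|a\|\|b\|$, and $L_a\succeq0$ for $a\in K$.

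**(J2)** For an idempotent $p$, the set $V_p=\{a\mid p\circ a=a\}$ is a subalgebra with unit $p$ and cone $K_p=K\cap V_p$. Orthogonal projection onto $V_p$ maps $K$ into $K_p$. If $p$ is primitive, then $V_p=\mathbb Rp$.

**(J3)** For orthogonal idempotents $p,q$, let $V_{p,q}=\{g\mid p\circ g=q\circ g=g/2\}$. Then $V_{p+q}=V_p\oplus V_{p,q}\oplus V_q$ orthogonally, $V_p\circ V_q=0$, and $V_p\circ V_{p,q}\subseteq V_{p,q}$. If $p,p',q$ are mutually orthogonal, then $V_{p+p',q}=V_{p,q}\oplus V_{p',q}$ orthogonally. For $\alpha,\beta>0$, multiplying the three components of an element of $K_{p+q}$ by $\alpha$, $\sqrt{\alpha\beta}$ and $\beta$ gives an element of $K_{p+q}$.

**(J4)** The self-adjoint operator $\exp(L_\xi)$ maps $K$ onto $K$. For $x_1,x_2\in K$, we have $\langle x_1,x_2\rangle=0$ if and only if $x_1\circ x_2=0$.

## 2. Optimality conditions for conic MPECs

Let $A(x)$ be the Jacobian of $c$. By (J4), the maps

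$$
E(\xi)x=\big(\exp(L_\xi)x_1,\ \exp(-L_\xi)x_2\big),\qquad \xi\in V,
$$

preserve $\Omega$. Their derivative with respect to $\xi$ at zero is $B(x)\xi=(x_1\circ\xi,\,-x_2\circ\xi)$.

**Definition 2.1.** A feasible point $x$ satisfies *MPEC-LICQ* if $J(x)=A(x)B(x)$ is surjective. In that case we write $J^\dagger=J^T(JJ^T)^{-1}$.

**Definition 2.2.** A feasible point $x$ is *strongly stationary* if there is a $y\in\mathbb R^m$ such that $z=\nabla f(x)-A(x)^Ty$ satisfies $\langle z,u-x\rangle\ge-o(\|u-x\|)$ as $u\to x$ in $\Omega$.

For the orthant, the range of $B(x)$ is spanned by the coordinates that are positive at $x$, and both definitions reduce to the familiar ones [4, 18]. For the semidefinite cone, Definition 2.2 is the regular normal cone condition studied in [6].

In sections 4 and 5 we are given a feasible point $x^0$ and make two assumptions.

**Assumption 2.3.** The derivatives of $f$ and $c$ are locally Lipschitz continuous, and the level set $\mathcal S=\{x\text{ feasible}\mid f(x)\le f(x^0)\}$ is bounded.

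**Assumption 2.4.** MPEC-LICQ holds on $\mathcal S$. This is vacuous if $m=0$.

Fix a number $M\ge1$ that bounds $\|J(x)^\dagger\|$ on $\mathcal S$. We also require $M$ to bound $\|x\|$, $\|\nabla f(x)\|$, $\|A(x)\|$ and the Lipschitz constants of $\nabla f$ and $A$ on the set of points within distance $1$ of the convex hull of $\mathcal S$. In particular, $f$ varies by at most $2M^2$ on $\mathcal S$.

## 3. A relaxation scheme for conic MPECs

### 3.1. Strictly feasible relaxations

Let $x\in\Omega$ with $\|x\|\le M$, let $z\in V\times V$, and let $0<r\le1$. Consider the convex problem

$$
\boxed{\begin{array}{lll}\text{(MPEC-}r\text{)}\qquad & \underset{d=(d_1,d_2)}{\text{minimize}} & \langle z,d\rangle\\ & \text{subject to} & x+d\in K\times K,\quad \|d\|\le r,\\ & & \|x_1\circ d_2+x_2\circ d_1\|\le r^2/2.\end{array}}
$$

We have $(x_1+d_1)\circ(x_2+d_2)=x_1\circ d_2+x_2\circ d_1+d_1\circ d_2$ and $\|d_1\circ d_2\|\le\|d\|^2/2$. Thus $d=x'-x$ is feasible whenever $x'\in\Omega$ and $\|x'-x\|\le r$. Conversely, every feasible $d$ satisfies

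$$
\|(x_1+d_1)\circ(x_2+d_2)\|\le r^2. \tag{3.1}
$$

Put $\alpha=r^2/(8M\sqrt n)$. The feasible set contains the ball with center $(\alpha e,\alpha e)$ and radius $\alpha$, whatever the eigenvalues of $x$. It also has a self-concordant barrier with parameter $O(n)$. A path-following interior-point method [13] therefore finds a feasible $d$ whose value is within $r^2$ of the optimum in $O\big(\sqrt n\log(2nM(1+\|z\|)/r)\big)$ Newton steps.

It remains to return from $x+d$ to $\Omega$. The distance can be of order $r$, so moving to a nearest point can lose the entire first-order gain.

### 3.2. An example

For scalars, this loss is avoided by averaging. A nonzero pair $(x_1,x_2)\ge0$ is a weighted average of $(x_1+x_2,0)$ and $(0,x_1+x_2)$, with variance $2x_1x_2$. At one of these two points, a smooth objective exceeds $f(x)$ by at most $O(x_1x_2)$.

This fails for matrices of order two. Let $\eta>0$ be small, let $u=\sqrt\eta/2$, and set

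$$
U=\begin{bmatrix}0&-u\\-u&1\end{bmatrix},\quad W=\begin{bmatrix}1&-u\\-u&0\end{bmatrix},\quad \bar X=\begin{bmatrix}\eta&0\\0&0\end{bmatrix},\quad \bar Y=\begin{bmatrix}0&0\\0&\eta\end{bmatrix},
$$

$$
f(X,Y)=\langle U,X\rangle+\langle W,Y\rangle+\tfrac12\|X-\bar X\|^2+\tfrac12\|Y-\bar Y\|^2 .
$$

We claim that $f\ge0$ on $\Omega$. If $Y=0$, then $f\ge-u^2X_{11}+\frac12(X_{11}-\eta)^2+\frac12\eta^2>0$, and the case $X=0$ is symmetric. Otherwise $X$ and $Y$ have rank one, with eigenvalues $a,b>0$ and eigenvectors $(\cos\phi,\sin\phi)$ and $(-\sin\phi,\cos\phi)$. The linear part of $f$ is then $(a+b)\sin^2\phi-2u(a-b)\sin\phi\cos\phi$, so

$$
4f\ge-\frac{\eta(a-b)^2}{a+b}+(a-b)^2+(a+b-2\eta)^2 .
$$

The second term dominates the first if $a+b\ge\eta$, and the third dominates it if $a+b<\eta$. This proves the claim.

Now take $X=\eta vv^T$ and $Y=\eta ww^T$, with $v=(1,u)^T$ and $w=(u,1)^T$. Then $\|X\circ Y\|$ has order $\eta^{5/2}$, while $f=-\eta^2/2+O(\eta^3)$. Hence no rounding can guarantee a loss of smaller order than $\|X\circ Y\|^{4/5}$, even for objectives with uniformly bounded derivatives near the origin.

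Exact averaging is also too rigid. Suppose $X$ and $Y$ have rank one and their ranges are not orthogonal. If $(X,Y)$ is an average of points of $\Omega$, then each of those points has a zero component, however small $X\circ Y$ may be. We therefore allow shifts $\delta_1,\delta_2$ of the two cone constraints, in the spirit of [4].

### 3.3. Rounding

**Theorem 3.1.** *Let $x\in K\times K$ and $\tau>0$ satisfy $\|x_1\circ x_2\|\le\zeta\le\tau^2$. With $O(n)$ spectral decompositions one can compute at most $2n+5$ points $u^j\in\Omega$, weights $\pi_j\ge0$ summing to one, and a shift $\delta\in K\times K$ such that*

$$
\sum_j\pi_ju^j=x+\delta,\qquad \|\delta\|\le\frac{4\zeta^2}{\tau^3},\qquad \sum_j\pi_j\|u^j-x\|^2\le540\,n^3\tau^2. \tag{3.2}
$$

*Proof.* We first remove the eigenvalues above $\tau$ one at a time, largest first. We then assemble the points $u^j$ from the removed pieces.

*The deflation.* Set $p_1=e$ and $x^1=x$. At step $k$ we have an idempotent $p_k$ and a pair $x^k\in K_{p_k}\times K_{p_k}$. Write $\zeta_k=\|x_1^k\circ x_2^k\|$. Stop if no eigenvalue of $x_1^k$ or $x_2^k$ exceeds $\tau$.

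Otherwise let $t=t_k>\tau$ be the largest of these eigenvalues. We describe the step when $t$ belongs to $x_2^k$; in the other case the two components are interchanged. Let $w\in V_{p_k}$ be a corresponding primitive idempotent and put $p_{k+1}=p_k-w$. By (J2) and (J3),

$$
x_2^k=tw+b,\qquad x_1^k=a+g+\sigma w,
$$

with $a,b\in K_{p_{k+1}}$, $g\in V_{p_{k+1},w}$ and $\sigma\ge0$. Define

$$
\kappa=\frac{\tau^2}{t},\qquad a'=(a-\kappa p_{k+1})^+,\qquad \beta=\frac{\|g\|^2}{\kappa},\qquad s=(a-a')+g+(\sigma+\beta)w .
$$

Set $x^{k+1}=(a',b)$, $v^k=(0,tw)$, $s^k=(s,0)$ and $\delta^k=(\beta w,0)$. Then

$$
x^k+\delta^k=v^k+s^k+x^{k+1}. \tag{3.3}
$$

Projecting $tp_k-x_1^k\in K$ onto $V_{p_{k+1}}$ shows that the eigenvalues of $a$ are at most $t$. Hence the numbers $t_k$ are nonincreasing.

*The product decreases.* By (J3),

$$
x_1^k\circ x_2^k=a\circ b+(\tfrac t2g+b\circ g)+t\sigma w
$$

is an orthogonal sum. Since $L_b\succeq0$, the middle term has norm at least $t\|g\|/2$. The elements $a'$ and $a$ share a frame, and each eigenvalue of $a'$ lies between zero and the corresponding eigenvalue of $a$. Thus (J1) gives $\|a'\circ b\|\le\|a\circ b\|$, and

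$$
\zeta_k^2\ge\zeta_{k+1}^2+\tfrac14t^2\|g\|^2+t^2\sigma^2. \tag{3.4}
$$

Because $t>\tau$, it follows that

$$
\|\delta^k\|=\frac{t^2\|g\|^2}{t\tau^2}\le\frac{4(\zeta_k^2-\zeta_{k+1}^2)}{\tau^3}. \tag{3.5}
$$

Also, (3.4) and $\zeta_k\le\tau^2$ give $\|g\|\le2\kappa$, $\sigma\le\kappa$ and $\beta\le4\kappa$. The element $a-a'$ has at most $n-1$ nonzero eigenvalues, all in $[0,\kappa]$. Therefore

$$
\|s^k\|^2\le(n-1+4+25)\kappa^2\le29\,n\,\tau^4/t_k^2. \tag{3.6}
$$

*The element $s$ lies in $K_{p_k}$.* Split $p_{k+1}=q+q'$, where $q$ collects the idempotents in the frame of $a$ with eigenvalue at most $\kappa$. Let $a_q$ be the part of $a$ in $V_q$, and write $g=g_q+g_{q'}$ with $g_q\in V_{q,w}$ and $g_{q'}\in V_{q',w}$. Since $a-a'=a_q+\kappa q'$,

$$
s=(a_q+g_q+\sigma w)+(\kappa q'+g_{q'}+\beta w).
$$

The first bracket is the projection of $x_1^k$ onto $V_{q+w}$, so it lies in $K$. The second clearly lies in $K$ if $g_{q'}=0$. Otherwise $\beta>0$, and $g_{q'}/\sqrt{\kappa\beta}$ has norm at most one. Adding the unit of $V_{q'+w}$ gives $q'+g_{q'}/\sqrt{\kappa\beta}+w\in K$. The scaling in (J3) maps this element to the second bracket.

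*The points.* The deflation stops after $l\le n$ steps. Let $\delta=\sum_{k\le l}\delta^k$. Summing (3.5) gives the bound on $\|\delta\|$.

Split the remainder into $s^{l+1}=(x_1^{l+1},0)$ and $s^{l+2}=(0,x_2^{l+1})$. Set $t_{l+1}=t_{l+2}=\tau$ and $p_{l+2}=p_{l+1}$. Then (3.6) holds for all $k\le l+2$. Put

$$
\bar v^k=\sum_{k\le j\le l}v^j,\qquad v=\bar v^1,
$$

with empty sums equal to zero. Then $\|\bar v^k\|^2\le nt_k^2$, and (3.3) gives $x+\delta=v+\sum_{k\le l+2}s^k$.

For $k=1,\dots,l+2$, assign the weight $\omega_k=\tau^2/(6nt_k^2)$ to each of the two points

$$
v-\bar v^k+s^k/\omega_k\qquad\text{and}\qquad v+\bar v^k .
$$

These weights total at most one, because $t_k\ge\tau$ and $l+2\le3n$. Assign the remaining weight to $v$. The weighted mean is $v+\sum_ks^k=x+\delta$.

The points $v$, $v+\bar v^k$ and $v-\bar v^k$ lie in $\Omega$, since they are built from mutually orthogonal idempotents. The components of $v-\bar v^k$ lie in $V_{e-p_k}$, whereas $s^k$ has one component in $K_{p_k}$ and the other equal to zero. Hence $v-\bar v^k+s^k/\omega_k\in\Omega$ as well.

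Since $\langle s^k,\bar v^k\rangle\ge0$, the second moment about $v$ is at most

$$
\sum_k\Big(\frac{\|s^k\|^2}{\omega_k}+2\omega_k\|\bar v^k\|^2\Big)\le3n\big(174n^2+\tfrac13\big)\tau^2\le523\,n^3\tau^2 .
$$

This also bounds the variance. The second moment about $x$ is the variance plus $\|\delta\|^2$, and $\|\delta\|^2\le16\tau^2$. ∎

The choice $\tau=\zeta^{2/5}$ makes the shift and the variance both of order $\zeta^{4/5}$.

**Corollary 3.2.** *Let $\nabla f$ be Lipschitz continuous with constant $\rho$. If $x\in K\times K$ and $\|x_1\circ x_2\|\le\zeta$ with $0<\zeta\le1$, then one can compute $u\in\Omega$ such that*

$$
f(u)\le f(x)+\big(4\|\nabla f(x)\|+270n^3\rho\big)\zeta^{4/5}.
$$

*The exponent $4/5$ cannot be increased, even for matrices of order two.*

*Proof.* Average the inequalities $f(u^j)\le f(x)+\langle\nabla f(x),u^j-x\rangle+\frac\rho2\|u^j-x\|^2$, apply (3.2) with $\tau=\zeta^{2/5}$, and take the best $u^j$. Sharpness was shown in section 3.2. ∎

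## 4. The algorithm

### 4.1. Restoring feasibility

The rounded points need not satisfy $c=0$. We correct them with the maps $E(\xi)$. For $x\in\mathcal S$, define the least-squares multipliers

$$
y(x)=(J(x)^\dagger)^TB(x)^T\nabla f(x),\qquad z(x)=\nabla f(x)-A(x)^Ty(x).
$$

Since $JJ^\dagger=I$,

$$
\langle z(x),B(x)J(x)^\dagger\eta\rangle=0\qquad\text{for all }\eta\in\mathbb R^m. \tag{4.1}
$$

Given $u\in\Omega$, start from $\eta=0$ and iterate

$$
\eta\leftarrow\eta-c\big(E(J(x)^\dagger\eta)u\big). \tag{4.2}
$$

If the iteration converges to $\eta^*$, then $R_x(u)=E(J(x)^\dagger\eta^*)u$ is feasible. If $u$ is already feasible, then $R_x(u)=u$.

**Lemma 4.1.** *Suppose that Assumptions 2.3 and 2.4 hold. There are positive constants $r_0\le1$, $G$ and $\rho\ge2G/r_0$, with $1/r_0$, $G$ and $\rho$ bounded by a fixed polynomial in $M$, such that the following holds. If $x\in\mathcal S$, $u\in\Omega$ and $\|u-x\|\le r_0$, then (4.2) converges as a contraction with ratio $1/2$. Moreover, $\|z(x)\|\le G$, $\|R_x(u)-x\|\le\rho\|u-x\|$, and*

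$$
\big|f(R_x(u))-f(x)-\langle z(x),u-x\rangle\big|\le\tfrac\rho2\|u-x\|^2. \tag{4.3}
$$

*Proof.* All constants implicit in this proof are polynomial in $M$. The bounds on $y(x)$ and $z(x)$ follow from $\|B(x)\|\le\|x\|$.

Put $t=\|u-x\|$ and $\psi(\eta)=c(E(J(x)^\dagger\eta)u)$, so that $\|\psi(0)\|\le Mt$. The expression $E(\xi)u$ is linear in $u$. For $\|\xi\|\le1$, its first two derivatives in $\xi$ are bounded by $3\|u\|$. For small $t$, on the ball $\|\eta\|\le2Mt$, we therefore have

$$
\psi'(\eta)=A(x)B(x)J(x)^\dagger+O(t)=I+O(t).
$$

Choose $r_0$ so that the error term has norm at most $1/2$ for $t\le r_0$. Then (4.2) is a contraction of that ball into itself, and

$$
R_x(u)=u+B(x)J(x)^\dagger\eta^*+O(t^2)=x+O(t).
$$

The function $f-y(x)^Tc$ agrees with $f$ at $x$ and at $R_x(u)$, and its gradient at $x$ is $z(x)$. Thus $f(R_x(u))-f(x)=\langle z(x),R_x(u)-x\rangle+O(t^2)$, and (4.1) gives (4.3). Finally, increase $\rho$ if necessary. ∎

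When $m=0$, there is no restoration, $z=\nabla f$, and we may take $r_0=1$.

### 4.2. Algorithm summary

**Algorithm 1: Relaxation and rounding.**

*Input:* a feasible point $x^0$, the radius $r_0$ of Lemma 4.1, and a tolerance $\bar r\in[0,r_0]$. Set $x\leftarrow x^0$ and $r\leftarrow r_0$.

While $r\ge\bar r$:

1. **[Relax]** Find a feasible $d$ for (MPEC-$r$), with $z=z(x)$, whose value is within $r^2$ of the optimum.
2. **[Round]** Apply Theorem 3.1 to $x+d$, with $\zeta=r^2$ and $\tau=r^{4/5}$.
3. **[Restore]** Compute $R_x(u^j)$ for every $j$ with $\|u^j-x\|\le r_0$. Let $\hat x$ minimize $f$ among these points and $x$.
4. **[Update]** If $f(\hat x)\le f(x)-r^{8/5}$, accept: set $x\leftarrow\hat x$ and $r\leftarrow r_0$. Otherwise set $r\leftarrow r/2$.

*Output:* $x$.

Step 2 is valid by (3.1). One pass through the loop requires one convex program, $O(n)$ spectral decompositions, and at most $2n+5$ restorations and objective evaluations. We work in exact real arithmetic and treat spectral decompositions and the limit of (4.2) as exact. We do not analyze floating-point errors.

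## 5. Convergence analysis

A single pass is as good as global minimization over the feasible points within distance $r$, up to an error of order $r^{8/5}$.

**Lemma 5.1.** *Suppose that Assumptions 2.3 and 2.4 hold. Let $x\in\mathcal S$ and $0<r\le r_0$, and put $C_1=4G+542n^3\rho+1$. Then Steps 1–3 give*

$$
f(\hat x)\le f(x')+C_1r^{8/5}\qquad\text{for every feasible }x'\text{ with }\|x'-x\|\le r .
$$

*Proof.* Write $z=z(x)$ and $\phi(u)=\langle z,u-x\rangle+\frac\rho2\|u-x\|^2$. The vector $x'-x$ is feasible for (MPEC-$r$), and $R_x(x')=x'$. Hence (4.3) gives

$$
\langle z,d\rangle\le\langle z,x'-x\rangle+r^2\le f(x')-f(x)+(\rho/2+1)r^2 .
$$

By (3.2), the shift has norm at most $4r^{8/5}$. Using $\|u^j-x\|^2\le2\|u^j-x-d\|^2+2r^2$, we obtain

$$
\sum_j\pi_j\phi(u^j)\le\langle z,d\rangle+4Gr^{8/5}+\rho\big(540n^3r^{8/5}+r^2\big).
$$

Some $u=u^j$ therefore satisfies $\phi(u)\le f(x')-f(x)+C_1r^{8/5}$.

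If $\phi(u)>0$, the claim follows from $f(\hat x)\le f(x)$. If $\phi(u)\le0$, then $\|u-x\|\le2G/\rho\le r_0$. In that case Step 3 restores $u$, and (4.3) gives $f(\hat x)\le f(x)+\phi(u)$. ∎

**Theorem 5.2.** *Let $K$ be a symmetric cone of rank $n$, and suppose that Assumptions 2.3 and 2.4 hold. There is a constant $C$, bounded by $n^3$ times a fixed polynomial in $M$, with the following properties.*

*(a) If $\bar r>0$, Algorithm 1 stops after at most*

$$
\big(1+2M^2\,\bar r^{-8/5}\big)\big(1+\log_2(r_0/\bar r)\big)
$$

*passes. It returns a feasible $x$ with $f(x)\le f(x^0)$ and*

$$
f(x)\le f(x')+C\max(\|x'-x\|,\bar r)^{8/5}\qquad\text{for every feasible }x'. \tag{5.1}
$$

*(b) If $\bar r=0$, every limit point $x^*$ of the iterates satisfies*

$$
f(x^*)\le f(x')+C\|x'-x^*\|^{8/5}\qquad\text{for every feasible }x', \tag{5.2}
$$

*and is strongly stationary.*

*Proof.* All iterates lie in $\mathcal S$, so the accepted radii $r_k$ satisfy $\sum_kr_k^{8/5}\le2M^2$. When $\bar r>0$, each $r_k$ is at least $\bar r$, and at most $1+\log_2(r_0/\bar r)$ radii are tried at any one iterate. This gives the bound on the number of passes.

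Put $C=\max\big(4(C_1+1),\,Mr_0^{-3/5}\big)$. Suppose that every radius $r_02^{-i}\ge\bar r$ has been rejected at $x$. We show that (5.1) holds. We may assume $x'\in\mathcal S$, since otherwise $f(x')>f(x)$. Let $t=\max(\|x'-x\|,\bar r)$.

If $t>r_0$, then $f(x)-f(x')\le Mt\le Ct^{8/5}$. If $t\le r_0$, some rejected radius $r$ lies in $[t,2t)$. Lemma 5.1 then gives

$$
f(x)<f(\hat x)+r^{8/5}\le f(x')+(C_1+1)(2t)^{8/5}\le f(x')+Ct^{8/5}.
$$

This proves (a).

Now let $\bar r=0$. If only finitely many steps are accepted, every radius is rejected at the last iterate, and (5.2) follows from the argument just given. Otherwise $r_k\to0$. For large $k$, the iterate from which the $k$th accepted step is taken satisfies (5.1) with $2r_k$ in place of $\bar r$. Fixing $x'$ and passing to the limit gives (5.2).

Finally, apply (5.2) to $x'=R_{x^*}(u)$. Lemma 4.1 gives $\langle z(x^*),u-x^*\rangle\ge-O(\|u-x^*\|^{8/5})$ for $u\in\Omega$ near $x^*$. Thus $x^*$ is strongly stationary. ∎

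For small $\epsilon$, take $\bar r=(\epsilon/C)^{5/3}$. After $O(\epsilon^{-8/3}\log(1/\epsilon))$ passes, no feasible point within distance $\bar r$ of the output is better by more than $\epsilon\bar r$.

## 6. Lower bounds

The example in section 3.2 limits what can be gained by rounding a nearly complementary pair. We now prove limits that apply to all methods returning a point no worse than $x^0$. Throughout this section $m=0$, and notation introduced in a proof is local to that proof.

### 6.1. The semidefinite cone

**Theorem 6.1.** *Fix $\theta>8/5$ and $k\ge0$, and let $K$ be the semidefinite cone of order $n$. The following task is NP-hard.*

*The input is a rational convex quadratic $f$, a rational $x^0\in\Omega$, and a rational $r\in(0,1)$. Assumption 2.3 holds with $M=n$, and $1/r$ is bounded by a polynomial in $n$ that depends on $\theta$ and $k$. The output is a rational point within distance $r^2$ of some $x\in\Omega$ that satisfies $f(x)\le f(x^0)$ and*

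$$
f(x)\le f(x')+n^kr^\theta\qquad\text{for all }x'\in\Omega\text{ with }\|x'-x\|\le r. \tag{6.1}
$$

Such an $x$ always exists, since a global minimizer qualifies. Moreover, (1.1) with $\bar r=r$ and $C\le n^k$ implies (6.1). Unless P = NP, no method running in time polynomial in the input size, $M$ and $1/\bar r$ can therefore improve the exponent in Theorem 5.2(a).

*Proof.* Take a graph with $N\ge2$ vertices and edge set $\mathcal E$. Computing the size $\nu$ of a maximum cut is NP-hard [8]. We encode $\nu$ in a problem over projectors, then in a problem over matrices with orthogonal ranges, and finally in a small region of $\Omega$.

We use parameters $\epsilon$, $\lambda=\epsilon^{12}$ and $s$, where $\epsilon$ and $s$ are sufficiently small negative integer powers of $N$. Constants in $O(\cdot)$ are bounded by fixed polynomials in $N$ and do not depend on these parameters.

*Part 1: projectors.* Let $H=\operatorname{diag}(1,\dots,N)$ and $D=H^2$. Let $T$ be skew-symmetric, with $T_{ij}=1$ for edges $i<j$ and $T_{ij}=0$ for nonedges. Put $F=D^2-\epsilon(TD-DT)$, which is symmetric. For an orthogonal projector $P$, expanding the square shows that

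$$
q(P):=\operatorname{tr}(PF)-\operatorname{tr}(PDPD)=\tfrac12\|PD-DP-\epsilon T\|^2-\epsilon^2|\mathcal E|.
$$

Note that $(PD-DP)_{ij}=(j^2-i^2)P_{ij}$. We claim that

$$
\min_Pq(P)=-\epsilon^2\nu+O(\epsilon^3). \tag{6.2}
$$

Given a cut with indicator vector $p$, define

$$
W_{ij}=\frac{T_{ij}}{(p_j-p_i)(j^2-i^2)}\quad\text{if }p_i\ne p_j,\qquad W_{ij}=0\quad\text{otherwise}.
$$

This matrix is skew-symmetric. Let $P=\exp(\epsilon W)\operatorname{diag}(p)\exp(-\epsilon W)$. Up to $O(\epsilon^2)$, the matrix $PD-DP$ equals $\epsilon T$ on pairs separated by the cut and vanishes elsewhere. This gives the upper bound in (6.2).

Conversely, a minimizer satisfies $q(P)\le q(0)=0$, so its off-diagonal entries are $O(\epsilon)$. The equation $P^2=P$ then gives

$$
P_{ii}(1-P_{ii})=O(\epsilon^2),\qquad P_{ij}(1-P_{ii}-P_{jj})=O(\epsilon^2)\quad(i\ne j).
$$

Rounding the diagonal of $P$ thus defines a cut, and $P_{ij}=O(\epsilon^2)$ whenever distinct vertices $i,j$ are on the same side. Each uncut edge contributes at least $\epsilon^2-O(\epsilon^3)$ to $\frac12\|PD-DP-\epsilon T\|^2$. This proves (6.2).

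*Part 2: orthogonal ranges.* Let $Z_{ij}=F_{ij}/(i+j)$, so that $HZ+ZH=F$. Set

$$
U=I-\epsilon^3D\succeq\tfrac12I,\qquad a_0=U^{-1}H,\qquad b_0=H+\epsilon^3Z.
$$

For $N\times N$ matrices $a,b$, define

$$
h(a,b)=\operatorname{tr}\big((a-a_0)^TU(a-a_0)\big)+\|b-b_0\|^2 .
$$

Put $h_0=h(0,b_0)=O(1)$. Let $h^*$ be the minimum of $h$ subject to $a^Tb=0$. It is attained at matrices $a^*,b^*=O(1)$.

The constraint holds exactly when $Pa=a$ and $Pb=0$ for some projector $P=QQ^T$, where $Q$ has orthonormal columns. For fixed $P$, the minimum of $h$ is

$$
h_0-\operatorname{tr}\big((Q^TUQ)^{-1}Q^TDQ\big)+\operatorname{tr}(Pb_0^2).
$$

The first trace equals $\operatorname{tr}(PD)+\epsilon^3\operatorname{tr}(PDPD)+O(\epsilon^6)$. The second equals $\operatorname{tr}(PD)+\epsilon^3\operatorname{tr}(PF)+O(\epsilon^6)$. By (6.2),

$$
h^*=h_0-\epsilon^5\nu+O(\epsilon^6). \tag{6.3}
$$

We also need the implication

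$$
a,b=O(1),\quad a^Tb=O(\lambda)\quad\Longrightarrow\quad h(a,b)\ge h^*-O(\sqrt\lambda). \tag{6.4}
$$

To prove it, delete the singular values of $a$ below $\sqrt\lambda$. Then project the columns of $b$ onto the orthogonal complement of the remaining range. Both matrices change by $O(\sqrt\lambda)$, and the new pair satisfies the constraint.

*Part 3: the MPEC.* Let $n=3N$, and partition the matrices $x=(X,Y)$ into $3\times3$ blocks of order $N$. With $S_1=[\,-sa_0\ \ I\ \ 0\,]$ and $S_2=[\,0\ \ I\ \ {-sb_0}\,]$, define

$$
\ell(x)=\operatorname{tr}X_{33}+\operatorname{tr}Y_{11}+\lambda^2s^2\big(\operatorname{tr}(US_1XS_1^T)+\operatorname{tr}(S_2YS_2^T)\big),
$$

$$
f(x)=\ell(x)+\tfrac12\|X_{11}-s^4I\|^2+\tfrac12\|Y_{33}-s^4I\|^2 .
$$

Put $\gamma=\lambda^2s^8$. If $a^Tb=0$ and $\Phi,\Psi\succeq0$, then the pair

$$
X=\begin{bmatrix}I\\sa\\0\end{bmatrix}\Phi\begin{bmatrix}I\\sa\\0\end{bmatrix}^T,\qquad Y=\begin{bmatrix}0\\sb\\I\end{bmatrix}\Psi\begin{bmatrix}0\\sb\\I\end{bmatrix}^T \tag{6.5}
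$$

lies in $\Omega$. For $\Phi=\Psi=s^4I$, it has $f=\ell=\gamma h(a,b)$. Let $x^0$ be this pair with $(a,b)=(0,b_0)$, so that $f(x^0)=\gamma h_0$.

Now let $x\in\Omega$ satisfy $f(x)\le f(x^0)$. Every term of $f(x)$ is nonnegative and hence $O(\gamma)$. In particular,

$$
X_{11}=s^4(I+O(\lambda)),\qquad Y_{33}=s^4(I+O(\lambda)). \tag{6.6}
$$

We first bound $\ell(x)$ from below. Write the first block column of $X$ as $\Xi_1X_{11}$ and the last block column of $Y$ as $\Xi_2Y_{33}$, where

$$
\Xi_1=\begin{bmatrix}I\\sa\\\Theta_1\end{bmatrix},\qquad \Xi_2=\begin{bmatrix}\Theta_2\\sb\\I\end{bmatrix}.
$$

Schur complements give $X\succeq\Xi_1X_{11}\Xi_1^T$ and $Y\succeq\Xi_2Y_{33}\Xi_2^T$. Therefore

$$
\gamma h_0\ge\ell(x)\ge(1-O(\lambda))\big(s^4\|\Theta_1\|^2+s^4\|\Theta_2\|^2+\gamma h(a,b)\big).
$$

It follows that $a,b=O(1)$ and $\Theta_1,\Theta_2=O(\lambda s^2)$. Since $XY=0$, we have $0=\Xi_1^T\Xi_2=\Theta_2+s^2a^Tb+\Theta_1^T$. Thus $a^Tb=O(\lambda)$, and (6.4) yields

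$$
\ell(x)\ge\gamma\big(h^*-O(\sqrt\lambda)\big). \tag{6.7}
$$

Next we construct a good point close to $x$. From $[\,0\ \ I\ \ 0\,]=S_1+sa_0[\,I\ \ 0\ \ 0\,]$ we get

$$
\operatorname{tr}X_{22}\le2\operatorname{tr}(S_1XS_1^T)+2s^2\operatorname{tr}(a_0X_{11}a_0^T)=O(s^6).
$$

Also $\operatorname{tr}X_{33}=O(s^8)$. Since $X\succeq0$ and $X_{11}=O(s^4)$, every block of $X$ other than $X_{11}$ is $O(s^5)$. In the same way, every block of $Y$ other than $Y_{33}$ is $O(s^5)$.

Let $x'$ be the pair (6.5) with $(a,b)=(a^*,b^*)$, $\Phi=X_{11}$ and $\Psi=Y_{33}$. Then

$$
\|x'-x\|\le r:=N^{k_0}s^5
$$

for an absolute integer constant $k_0$. The quadratic terms of $f$ agree at $x$ and $x'$, and (6.6) gives $\ell(x')=\gamma(h^*+O(\lambda))$. If $x$ satisfies (6.1), then

$$
\ell(x)\le\gamma\big(h^*+O(\lambda)\big)+n^kr^\theta. \tag{6.8}
$$

Because $5\theta>8$, we can choose $s=N^{-k_1}$, with $k_1$ depending only on $\theta$, $k$ and the exponent chosen for $\epsilon$, so that $n^kr^\theta\le\gamma\lambda$ and $r^2\le\gamma\lambda$. Equations (6.3), (6.7) and (6.8) now give

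$$
\ell(x)/\gamma=h_0-\epsilon^5\nu+O(\epsilon^6).
$$

The same estimate holds at every point $\tilde x$ within distance $r^2$ of $x$. With $\epsilon$ a sufficiently small fixed power of $1/N$, the integer nearest to $(h_0-\ell(\tilde x)/\gamma)/\epsilon^5$ is $\nu$.

All the data are rational and computable in polynomial time. For small $s$, the level set lies in the unit ball. The Hessian of $f$ has norm one, and $\|\nabla f\|\le\sqrt{2N}+3\le n$ on the ball of radius two. Thus $M=n$ is admissible. ∎

### 6.2. General cones

Without symmetry, even a small perturbation of the second-order cone can conceal first-order descent. The proof uses a hidden direction, a standard device in oracle lower bounds; compare Kornowski and Shamir [11].

**Theorem 6.2.** *There is an absolute constant $\kappa\in(0,1)$ with the following property. For every $N\ge3$ there are a family of closed convex cones in $\mathbb R^{N+2}$, a point $x^0$ that lies in $\Omega$ for each of them, and a convex quadratic $f$, such that Assumption 2.3 holds with $M$ an absolute constant.*

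*Let $0<r\le\kappa/4$. Suppose that a randomized method accesses $K$ through at most $Q$ projections. Suppose also that, for each cone in the family, it returns with probability at least $1/2$ a point $x\in\Omega$ with $f(x)\le f(x^0)$ and*

$$
f(x)<f(x')+\kappa r/6\qquad\text{for all }x'\in\Omega\text{ with }\|x'-x\|\le r .
$$

*Then $Q+1\ge\frac12\exp((N-1)/8)$.*

*Proof.* Fix a smooth function $\chi$ that vanishes on $(-\infty,1/2]$ and has $\chi(1)=1$. For a unit vector $w\in\mathbb R^N$ with $w_1=0$, let

$$
q_w(u)=\tfrac12\|u\|^2-\kappa\,u_1\|u\|\,\chi\big(\langle w,u\rangle/\|u\|\big),\qquad q_w(0)=0 .
$$

The function multiplying $\kappa$ is positively homogeneous of degree two. Away from zero, its Hessian is bounded independently of $N$ and $w$. For small $\kappa$, the function $q_w$ is therefore strongly convex, and its gradient is Lipschitz continuous with constant $2$. Define

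$$
K_w=\{(\alpha,\beta,u)\mid\alpha,\beta\ge0,\ \alpha\beta\ge q_w(u)\}.
$$

This cone is convex because $\sqrt{q_w}$ is a gauge. Its dual is $\{(\alpha',\beta',v)\mid\alpha',\beta'\ge0,\ \alpha'\beta'\ge q_w^*(-v)\}$, where $q_w^*$ is the convex conjugate. Replacing $q_w$ by $\frac12\|u\|^2$ gives a rotated second-order cone $K_0$. Write $\Omega_w$ and $\Omega_0$ for the complementarity sets.

Let $\Gamma_w=\{u\mid\langle w,u\rangle>\|u\|/2\}$. Outside $\Gamma_w$ we have $\nabla q_w(u)=u$ and $q_w(u)=q_w^*(u)=\frac12\|u\|^2$. Call a vector in $\mathbb R^{N+2}$ *revealing* if its last block lies in $\Gamma_w$.

Suppose $z$ is not revealing, and let $z=x_1-x_2$ be its Moreau decomposition for $K_0$. The last blocks of $x_1$ and $-x_2$ are nonnegative multiples of the last block of $z$. Hence $(x_1,x_2)\in\Omega_w$, and this is also the Moreau decomposition for $K_w$. Two conclusions follow. The projections onto $K_0$ and $K_w$ agree at vectors that are not revealing. Also, a point $x\in\Omega_w$ lies in $\Omega_0$ unless $x_1-x_2$ is revealing.

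Write $x_1=(\alpha,\beta,u)$ and $x_2=(\alpha',\beta',v)$, and set

$$
x^0=\big((1,0,0),(0,1,0)\big),\qquad f(x)=\|x-x^0\|^2-(\alpha v_1+\beta'u_1).
$$

The Hessian of $f$ lies between $I$ and $3I$, so $M$ can be taken to be an absolute constant.

On $\Omega_0$, either one component vanishes or $x_2$ is a multiple of $(\beta,\alpha,-u)$. In both cases $\alpha v_1+\beta'u_1=0$. Thus $x^0$ is the only point of $\Omega_0$ with $f\le f(x^0)=0$.

On the other hand, $\Omega_w$ contains the curve

$$
x(t)=\big((1,q_w(tw),tw),\ (q_w(tw),1,-\nabla q_w(tw))\big),\qquad 0\le t\le1 .
$$

It satisfies $\|x(t)-x^0\|^2\le6t^2$ and $f(x(t))\le-\kappa t+6t^2$. Taking $t=r/3$ gives a point within distance $r$ of $x^0$ with $f\le-\kappa r/6$. So $x^0$ is not an admissible output, and $x_1-x_2$ is revealing for every admissible output $x$.

Fix the random choices of the method and run it with projections onto $K_0$. It can succeed on $K_w$ only if one of its at most $Q$ queries, or the difference $x_1-x_2$ of its output, is revealing for $w$. Choose $w$ uniformly at random. By the spherical cap bound [2, Lemma 2.2], each fixed vector is revealing with probability at most $\exp(-(N-1)/8)$. A union bound, averaged over the random choices of the method, completes the proof. ∎

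If $\theta>1$ and $C$ is polynomial in $N$, then $Cr^\theta<\kappa r/6$ for an inverse polynomial radius $r$. Theorem 6.2 therefore rules out every such exponent in (1.1).

## 7. Conclusions

Under MPEC-LICQ on a bounded level set, strictly feasible convex relaxations give local optimality of order $8/5$ over every symmetric cone. The constant does not depend on the distance to the singular points of the complementarity set. For the semidefinite cone, no polynomial-time descent method has a larger exponent unless P = NP. For general cones given by projections, no nontrivial exponent is attainable with polynomially many projections.

The upper bound needs both sides of the relaxation in [4]. The product is relaxed by $r^2$, and the cone constraints are shifted by $O(r^{8/5})$ during rounding.

Our method requires a feasible starting point, and we have not studied its local rate or its numerical performance. The hardness proof uses matrices of growing order. It does not determine the best exponent for products of cones of bounded rank, such as second-order cones.

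## References

[1] M. Anitescu, P. Tseng, and S. J. Wright, *Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties*, Mathematical Programming, 110 (2007), pp. 337–371.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1–58.

[3] E. G. Birgin and J. M. Martínez, *Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity*, arXiv:2611.08404, 2026.

[4] A.-V. DeMiguel, M. P. Friedlander, F. J. Nogales, and S. Scholtes, *An interior-point method for MPECs based on strictly feasible relaxations*, Working Paper 04-24, Universidad Carlos III de Madrid, 2004. Journal version: *A two-sided relaxation scheme for mathematical programs with equilibrium constraints*, SIAM Journal on Optimization, 16 (2005), pp. 587–609.

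[5] C. Ding, *A note on approximate projection onto the semidefinite complementarity set*, arXiv:2611.29199, 2026.

[6] C. Ding, D. Sun, and J. J. Ye, *First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints*, Mathematical Programming, 147 (2014), pp. 539–579.

[7] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[8] M. R. Garey, D. S. Johnson, and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoretical Computer Science, 1 (1976), pp. 237–267.

[9] W. Hou, Y. Peng, and C. Ding, *An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications*, arXiv:2611.14885, 2026.

[10] C. Kirches, J. Larson, S. Leyffer, and P. Manns, *Sequential linearization method for bound-constrained mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 32 (2022), pp. 75–99.

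[11] G. Kornowski and O. Shamir, *Oracle complexity in nonsmooth nonconvex optimization*, Journal of Machine Learning Research, 23 (2022).

[12] S. Leyffer, G. López-Calva, and J. Nocedal, *Interior methods for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 17 (2006), pp. 52–77.

[13] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[14] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[15] G. Olikier, K. A. Gallivan, and P.-A. Absil, *First-order optimization on stratified sets*, arXiv:2303.16040, 2023.

[16] G. Olikier and I. Waldspurger, *Projected gradient descent accumulates at Bouligand stationary points*, arXiv:2403.02530, 2024.

[17] D. O. Santos, C. M. Costa, E. H. M. Krulikovski, and M. Geremia, *Augmented Lagrangian methods for nonlinear semidefinite programming with complementarity constraints*, arXiv:2606.08424, 2026.

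[18] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Mathematics of Operations Research, 25 (2000), pp. 1–22.

[19] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM Journal on Optimization, 11 (2001), pp. 918–936.

[20] J. Wang, A. Themelis, I. Markovsky, and P. Patrinos, *A Lasry-Lions envelope approach for mathematical programs with complementarity constraints*, arXiv:2507.04694, 2025.
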